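# Quantization trees for optimal multiple stopping with irregular payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantization tree of Ben Latifa, Bonnans and Mnif for multiple stopping with a refraction time. The tree treats the quantized state as a Markov chain, which it is not. We bound the resulting error for every bounded Borel payoff in terms of the coarsest cell visited, instead of a sum over the dates. Consider the Euler scheme of a uniformly elliptic diffusion with bounded Lipschitz coefficients, with $M$ steps and optimal grids of size $N/M$. The tree value is then within $O(M^{1+2/d}/N^{2/d})$ of the optimal value for the quantized path. For bounded $\alpha$-Hölder payoffs, it is within $O((M/N)^{\alpha/d}+M^{1+2/d}/N^{2/d})$ of the value for the Euler scheme. Both terms are sharp among time-dependent payoffs. We also obtain a rate for monotone digital swing options in the Black–Scholes model.

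## 1 Introduction

Ben Latifa, Bonnans and Mnif [3] applied optimal quantization to the multiple stopping problem of Carmona and Touzi [4]. Their error analysis propagates the Lipschitz constant of the payoff and adds up the quantization errors of all dates. Here we analyse the same algorithm without any regularity of the payoff.

The state follows
$$d\mathsf X_t=b(\mathsf X_t)dt+c(\mathsf X_t)dW_t,\qquad \mathsf X_0=x\in\mathbb R^d .$$
For a rate $r\ge0$, the swing option with $k\le\ell$ rights and refraction time $\delta\in(0,T]$ has value
$$v^{(k)}(x)=\sup\ \mathbb E\sum_{i=1}^k e^{-r\tau_i}\phi(\mathsf X_{\tau_i})1_{\tau_i\le T},\tag{1.1}$$
over stopping times with $\tau_{i+1}\ge\tau_i+\delta$. Let $h=T/M$ and $t_n=nh$, and suppose that $\delta=i_0h$ for an integer $i_0$. The Euler scheme is
$$X_{n+1}=X_n+hb(X_n)+c(X_n)(W_{t_{n+1}}-W_{t_n}),\qquad X_0=x .$$
Write $\hat X_n$ for the quantization of $X_n$, $V^{(k)}_n$ for the value associated with the Euler scheme, and $\hat V_n^{(k)}$ for the output of the tree. For Lipschitz $b,c,\phi$, Theorem 3.1 of [3] states that
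$$\|V_n^{(k)}-\hat V_n^{(k)}\|_p\le C\sum_{i\ge n}\|X_i-\hat X_i\|_p .\tag{1.2}$$
With $N$ points in total, the right side is of order $M\varepsilon$, where $\varepsilon\asymp(M/N)^{1/d}$.

Quantization trees and the estimate (1.2) for one right are due to Bally and Pagès [1]. An orthogonality argument, used by Pagès and Sagna [12] for backward equations, replaces $M\varepsilon$ by $\sqrt M\varepsilon$; see [5, 6] for stopping problems. This is the best published order known to us, and it also rests on Lipschitz estimates. Bardou, Bouthemy and Pagès [2] observed second order convergence numerically for swing contracts with a fixed number of dates.

We introduce a third quantity $\bar V_n^{(k)}$, the exact optimal value for a holder who observes the path $\hat X$ and is paid on it. This problem is not Markovian. Assume that $b,c$ are bounded and Lipschitz, that $cc^T$ is uniformly elliptic, and that the grids are quadratic optimal. Their sizes may be equal or allocated as in [3]. For $1\le p\le2$ with $p<1+d/2$, Theorem 4.1 gives
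$$\Big\|\max_n|\bar V_n^{(k)}-\hat V_n^{(k)}|\Big\|_p\le C\|\phi\|_\infty M\varepsilon^2\quad\text{for every bounded Borel }\phi\ge0 .$$
If $\phi$ also has a concave modulus of continuity $\omega$, it gives
$$\Big\|\max_n|V_n^{(k)}-\hat V_n^{(k)}|\Big\|_p\le C\big(\omega(\varepsilon)+\|\phi\|_\infty M\varepsilon^2\big).$$
The roughness of the payoff is thus not multiplied by any power of $M$. The error vanishes for every bounded uniformly continuous payoff as soon as $M\varepsilon^2\to0$.

The boundedness and ellipticity assumptions, and the restriction on $p$, are not in [3]. Under the hypotheses of [3] alone we prove the weaker Proposition 5.2. As in [3], the transition weights are taken to be exact.

The proofs use martingales in both directions of time, an idea of Lyons and Zheng [11]. A difficulty specific to multiple stopping is that the refraction matrix of the tree is not the product of its one-step matrices. We therefore evaluate strategies along the true chain.

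Section 2 collects facts on optimal grids. Section 3 proves the error bound for a general Markov chain, and Section 4 applies it to diffusions and to digital payoffs. Section 5 treats sharpness, the degenerate case and the size of the grids.

## 2 Background on optimal quantization

Let $\nu\ge2$. A grid $\Gamma$ of $N$ points is $L^\nu$-optimal for a law $\mu$ if it minimizes $e^\nu=\int\operatorname{dist}(y,\Gamma)^\nu\mu(dy)$. The quantization $\hat X$ of $X\sim\mu$ is its nearest neighbour projection on $\Gamma$. We use three known facts.

- Pierce's lemma: $e\le C_{d,\nu}\|X\|_{\nu+1}N^{-1/d}$ (see [5, Theorem 1.1]).
- If $\nu=2$, then $\mathbb E[X|\hat X]=\hat X$ (see [2, Proposition 2.3]).
- If $\nu=2$ and $X$ is standard Gaussian, then $\|X-\hat X\|_s\le C_{d,s}N^{-1/d}$ for $s<d+2$ [7].

The next lemma is the micro–macro inequality of Graf, Luschgy and Pagès [7, 8]. We give a proof because we need a constant that is uniform in $\mu$.

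**Lemma 2.1.** *Let $\mu$ have a density that is at least $1/L$ on the unit ball, and let $\int|y|^{\nu+1}d\mu\le L$. If $\Gamma$ is $L^\nu$-optimal of size $N$ and $0<\rho\le\operatorname{dist}(y,\Gamma)$, then*
$$\rho^\nu\mu(B(y,\rho/4))\le C_{d,\nu,L}N^{-1-\nu/d}.$$

*Proof.* Adding $y$ to $\Gamma$ lowers $e^\nu$ by at least $(3^\nu-1)(\rho/4)^\nu\mu(B(y,\rho/4))$. This proves the claim for bounded $N$. For large $N$, by optimality, it suffices to find a point whose removal costs at most $CN^{-1-\nu/d}$. Indeed, adding $y$ first cannot increase that cost.

Let $N'$ be the number of grid points in $B(0,2)$. Half of the unit ball is at distance at least $(2N'+2)^{-1/d}$ from $\Gamma$. Pierce's lemma therefore gives $N'\ge N/C$. Among these $N'$ points:

- at most a quarter have a cell of mass above $4/N'$;
- at most a quarter have a cell contributing more than $4e^\nu/N'$ to $e^\nu$;
- by comparison of volumes, at most a quarter have no other grid point within distance $C_1N^{-1/d}$, if $C_1$ is large.

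Remove one of the remaining points and assign its cell to the nearest other grid point. The cost is at most $2^\nu(4e^\nu+4C_1^\nu N^{-\nu/d})/N'\le CN^{-1-\nu/d}$. □

## 3 General Markov chain

In this section $(X_n)$ is any Markov chain started at $x$, whose kernel $P$ has a positive density $\mathsf p(\cdot,\cdot)$. At each date $1\le n\le M$, the space is divided into finitely many cells of positive probability. The point $\hat X_n$ is a fixed representative of the cell of $X_n$. At date $0$ the only cell is $\{x\}$.

**Notations.**

- $\mu_n$ and $\mathsf p_n$ are the law and density of $X_n$.
- $\mathcal F_n=\sigma(X_0,\dots,X_n)$ and $\mathcal G_n=\sigma(\hat X_0,\dots,\hat X_n)$.
- $Q_n(y,dz)=\mathsf p(z,y)\mu_{n-1}(dz)/\mathsf p_n(y)$ is the law of $X_{n-1}$ given $X_n=y$.
- For a function $u$ of the state at date $n$, $\Pi_nu$ is its $\mu_n$-average on each cell, and $u^\circ=u-\Pi_nu$.
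- $\chi(\mu'|\mu)=\|d\mu'/d\mu-1\|_{L^2(\mu)}$.

### 3.1 Numerical scheme

Let $\phi_n\ge0$ be Borel payoffs, with $\phi_n=0$ for $n>M$. The setting of [3], discounted to time $0$, is $\phi_n=e^{-rt_n}\phi$. Define $\hat\phi_n$ by $\hat\phi_n(X_n)=\phi_n(\hat X_n)$. The exact and quantized recursions are
$$v_n^{(k)}=\max\{Pv_{n+1}^{(k)},\ \phi_n+P^{i_0}v_{n+i_0}^{(k-1)}\},$$
$$\hat v_n^{(k)}=\max\{\Pi_nP\hat v_{n+1}^{(k)},\ \hat\phi_n+\Pi_nP^{i_0}\hat v_{n+i_0}^{(k-1)}\}.\tag{3.1}$$
Both functions vanish when $k=0$ or $n>M$. Recursion (3.1) is the algorithm (3.14) of [3]. We set $V_n^{(k)}=v_n^{(k)}(X_n)$ and $\hat V_n^{(k)}=\hat v_n^{(k)}(X_n)$.

A *quantized strategy* from date $n$ is a family $\tau=(\tau_1,\dots,\tau_k)$ of $(\mathcal G_j)$-stopping times with $\tau_1\ge n$ and $\tau_{i+1}\ge\tau_i+i_0$. Put
$$J_n(\tau)=\mathbb E\Big[\sum_i\phi_{\tau_i}(\hat X_{\tau_i})\,\Big|\,\mathcal G_n\Big],\qquad \bar V_n^{(k)}=\max_\tau J_n(\tau).$$
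The *tree strategy* $\hat\tau$ exercises when this is allowed and the second term attains the maximum in (3.1).

**Definition 3.1.** A *mesh* is a family of functions $\eta_n$, $1\le n\le M$, with values in $(0,1]$ and constant on cells, with the following property. Whenever $y,y'$ lie in a cell on which $\eta_n<1$, the three numbers
$$\chi(P(y',\cdot)|P(y,\cdot)),\qquad \chi(Q_n(y',\cdot)|Q_n(y,\cdot)),\qquad \sqrt M\,\|P^{i_0}(y',\cdot)-P^{i_0}(y,\cdot)\|_{TV}$$
are at most $\eta_n$. We write $\eta^*=\max_n\eta_n(X_n)$, and set $\eta_0=0$.

By the Cauchy–Schwarz inequality, on cells where $\eta_n<1$ we have
$$|(Pu)^\circ(y)|^2\le\eta_n^2\operatorname{Var}(u(X_{n+1})\,|\,X_n=y).\tag{3.2}$$

Finally, let $(Y_n)$ be the Markov chain whose consecutive pairs have the laws of $(\hat X_{n-1},\hat X_n)$. A function of $(\hat X_{n-1},\hat X_n)$ can be evaluated along $Y$ without changing its law.

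### 3.2 Convergence of the quantization method

We need two lemmas. The first exchanges a function centred on each cell for a smaller reverse martingale increment.

**Lemma 3.1.** *Let $f$ be bounded, with $\Pi_nf=0$. There is a variable $G_n[f]=G(X_{n-1},X_n)$, equal to zero on $\{\eta_n(X_n)=1\}$, such that*
$$\mathbb E[G_n[f]\,|\,X_n,X_{n+1},\dots]=0,\qquad \mathbb E[G_n[f]^2\,|\,X_n]\le(\eta_n^2\,\Pi_nf^2)(X_n),$$
*and, on $\{\eta_n(X_n)<1\}$,*
$$\mathbb E[G_n[f]\,|\,\mathcal F_{n-1},\hat X_n]=\mathbb E[f(X_n)\,|\,\mathcal F_{n-1},\hat X_n].\tag{3.3}$$

*Proof.* For $y$ in a cell $A$ on which $\eta_n<1$, set
$$G(z,y)=\int_Af(y')\Big(\frac{\mathsf p(z,y')\,\mathsf p_n(y)}{\mathsf p(z,y)\,\mathsf p_n(y')}-1\Big)\mu_n(dy'|A).$$
The fraction is the density of $Q_n(y',\cdot)$ with respect to $Q_n(y,\cdot)$. The first two properties follow from the Markov property and Jensen's inequality.

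The term $-1$ can be dropped because $\Pi_nf=0$. Hence
$$\int_AG(z,y)\mathsf p(z,y)\,dy=\int_Af(y')\mathsf p(z,y')\,dy',$$
which is (3.3). □

The second lemma compares the hitting probabilities of the two chains.

**Lemma 3.2.** *For $1\le n\le M$, let $B_n$ be a union of cells containing $\{\eta_n=1\}$. Then, with an absolute constant $C$,*
$$\mathbb P(\exists n:Y_n\in B_n)\le C\,\mathbb P(\exists n:X_n\in B_n).$$

*Proof.* Let $u_n(y)=\mathbb P(\exists j\ge n:X_j\in B_j\,|\,X_n=y)$, with $B_0=\emptyset$. Put $U_n=u_n(X_n)$ and $w=U_0$. Since $U$ is a supermartingale in $[0,1]$,
$$\mathbb E\operatorname{Var}(U_{n+1}|X_n)\le\mathbb E[U_{n+1}^2-U_n^2]+2\mathbb E[U_n-U_{n+1}].$$
The sum over $n<M$ is at most $3w$.

We have $u_n=1$ on $B_n$ and $u_n=Pu_{n+1}$ elsewhere. Thus (3.2) gives $\sum_n\|u_n^\circ(X_n)\|_2^2\le3w$. The displayed inequality also holds with conditioning on $\hat X_n$, once $\|u_n^\circ(X_n)\|_2^2$ is added to its right side. Hence $\sum_n\mathbb E\operatorname{Var}(U_{n+1}|\hat X_n)\le6w$.

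Define
$$\alpha_n=\mathbb E[U_n|\hat X_{n-1},\hat X_n]-\mathbb E[U_n|\hat X_{n-1}],\qquad \beta_n=\mathbb E[u_n^\circ(X_n)|\hat X_{n-1},\hat X_n],$$
and evaluate them along $Y$. The $\alpha_n$ are martingale increments and the $\beta_n$ are reverse martingale increments. Moreover,
$$\Pi_nu_n(Y_n)-\Pi_{n-1}u_{n-1}(Y_{n-1})\le\alpha_n-\beta_n .$$
Doob's inequality in each direction yields $\|\max_n\Pi_nu_n(Y_n)\|_2\le w+2\sqrt{6w}+4\sqrt{3w}$. This maximum equals $1$ when $Y$ hits some $B_n$. □

**Theorem 3.1.** *Let the payoffs be Borel with $0\le\phi_n\le K$, and let $(\eta_n)$ be a mesh. There is a variable $\mathcal R\ge0$ such that, for all $n\le M$ and $k\le\ell$,*
$$\hat V_n^{(k)}-\mathbb E[\mathcal R|\mathcal G_n]\le J_n(\hat\tau)\le\bar V_n^{(k)}\le\hat V_n^{(k)}+\mathbb E[\mathcal R|\mathcal G_n].\tag{3.4}$$
*It satisfies*
$$\mathbb E\mathcal R\le C_\ell K\,\mathbb E(\eta^*)^2,\qquad \|\mathcal R\|_p\le C_{\ell,p,s}K\|\eta^*\|_s^2\quad(1\le p\le2,\ s>2p).$$
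*The constants do not depend on the chain, the cells or $M$.*

*Proof.* We may take $K=1$, so that $0\le\hat v_n^{(k)}\le\ell$. Set
$$f_j^m=(P\hat v_{j+1}^{(m)})^\circ,\qquad g_j^m=(P^{i_0}\hat v_{j+i_0}^{(m-1)})^\circ .$$
Both vanish at date $0$.

*First step: proof of (3.4).* Fix a quantized strategy. Call a date *active* if it lies outside the refraction periods. Follow the active dates until the rights are exhausted, the date exceeds $M$, or an active date has $\eta_j(X_j)=1$.

Before this terminal date, let $a_j^m$ be the indicator that $j$ is active, $m$ rights remain and the holder waits. Let $e_j^m$ be the corresponding indicator for exercise. Both are $\mathcal G_j$-measurable.

The payoff collected so far, plus the tree value at the terminal date, minus $\hat V_n^{(k)}$, equals
$$\sum_{j,m}\Big[a_j^m\big(\hat V_{j+1}^{(m)}-\hat V_j^{(m)}\big)+e_j^m\big(\phi_j(\hat X_j)+\hat V_{j+i_0}^{(m-1)}-\hat V_j^{(m)}\big)\Big].$$
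By (3.1), the $\mathcal F_j$-conditional expectation of a summand is at most $a_j^mf_j^m(X_j)+e_j^mg_j^m(X_j)$. Equality holds for the tree strategy. By (3.3), under $\mathbb E[\,\cdot\,|\mathcal G_n]$ we may replace $f_j^m(X_j)$ and $g_j^m(X_j)$ by $G_j[f_j^m]$ and $G_j[g_j^m]$.

For fixed $m$, the dates with $a_j^m=1$ form an interval, and at most one date has $e_j^m=1$. The tree value at the terminal date differs from the payoff still to be collected by at most $\ell\,1_{\eta^*=1}$. Therefore (3.4) holds with
$$\mathcal R=\ell\,1_{\eta^*=1}+2\sum_{m\le\ell}\Big(\max_n\Big|\sum_{j=1}^nG_j[f_j^m]\Big|+\max_n\Big|\sum_{j=1}^nG_j[g_j^m]\Big|\Big).$$

*Second step: the size of $f$ and $g$.* For $i\ge0$ let
$$B_{i,j}=\{\eta_j\ge2^{-i-1}\},\quad A_{i,j}=\{2^{-i-1}\le\eta_j<2^{-i}\},\quad w_i=\mathbb P(\eta^*\ge2^{-i-1}).$$
By (3.1), $S_j=\ell-\hat v_j^{(m)}(Y_j)$ is a submartingale in $[0,\ell]$. Hence $\operatorname{Var}(S_{j+1}|Y_j)\le\mathbb E[S_{j+1}^2|Y_j]-S_j^2$. Sum this from the first date at which $Y_j\in B_{i,j}$, and apply Lemma 3.2:
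$$\sum_j\mathbb E\big[1_{B_{i,j}}(Y_j)\operatorname{Var}(S_{j+1}|Y_j)\big]\le\ell^2\,\mathbb P(\exists j:Y_j\in B_{i,j})\le C\ell^2w_i .$$

The left side involves only consecutive pairs, so $Y$ may be replaced by $\hat X$. Conditioning on $X_j$ instead of $\hat X_j$ then lowers it. We use (3.2) for $f$, and the bound $|g_j^m|\le\ell\eta_j/\sqrt M$ for $g$. This gives
$$\sum_j\mathbb E\big[\big(1_{A_{i,j}}(|f_j^m|^2+|g_j^m|^2)\big)(X_j)\big]\le C\ell^24^{-i}w_i .\tag{3.5}$$

*Third step: the size of $\mathcal R$.* Restrict one of the sums in $\mathcal R$ to the dates with $X_j\in A_{i,j}$. Its terms are still reverse martingale increments. By Lemma 3.1, (3.5) and Doob's inequality, its maximum has $L^2$ norm at most $C\ell4^{-i}w_i^{1/2}$.

This maximum vanishes outside an event of probability $w_i$. Hölder's inequality therefore gives
$$\|\mathcal R\|_p\le C\ell^2\sum_{i\ge0}4^{-i}w_i^{1/p}.$$
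For $p=1$ the sum is at most $C\,\mathbb E(\eta^*)^2$. In general, insert $w_i\le1\wedge(2^{i+1}\|\eta^*\|_s)^s$ and sum the two geometric series. □

## 4 Multi-dimensional diffusion process

From now on $(X_n)$ is the Euler scheme. In this section we assume:

**(H)** $b$ and $c$ are bounded and Lipschitz, and $cc^T\ge\lambda_0I$ for some $\lambda_0>0$.

The cells at date $n$ are the Voronoi cells of an $L^\nu$-optimal grid $\Gamma_n$ of size $N_n$. Put
$$\varepsilon=\max_{1\le n\le M}t_n^{1/4}N_n^{-1/d}.$$
With $N$ points in total, $\varepsilon\le C(M/N)^{1/d}$ for equal sizes. The same holds for the allocation $N_n\propto t_n^{d/(2d+2)}$ used in [3]. Constants may depend on $d,\nu,T,\delta,\ell$, the bounds in (H) and the exponents, but never on $M$ or the grid sizes.

Under (H), Lemaire and Menozzi [9, Theorem 2.1] proved that the $n$-step density satisfies, uniformly in $h$,
$$C^{-1}t_n^{-d/2}e^{-C|y-z|^2/t_n}\le\mathsf p_n(z,y)\le Ct_n^{-d/2}e^{-|y-z|^2/(Ct_n)}.\tag{4.1}$$

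### 4.1 The mesh of optimal grids

Set $\Lambda_n(y)=1\vee(t_n^{d/2}\mathsf p_n(y))^{-1}$ and $\zeta_n=(1+\log\Lambda_n)^{1/2}$.

**Lemma 4.1.** *There is $c_0>0$ with the following properties.*

*(a) If $|y-y'|\le c_0\sqrt h$, then $\chi(P(y',\cdot)|P(y,\cdot))\le C|y-y'|/\sqrt h$.*

*(b) For all $y,y'$, $\|P^{i_0}(y',\cdot)-P^{i_0}(y,\cdot)\|_{TV}\le C|y-y'|$.*

*(c) If $\theta=\zeta_n(y)|y-y'|/\sqrt h\le c_0$, then $\mathsf p_n(y')\ge\mathsf p_n(y)/2$ and $\chi(Q_n(y',\cdot)|Q_n(y,\cdot))\le C\theta$.*

*Proof.* (a) Normalize $P(y,\cdot)$ to a standard Gaussian. The mean and covariance of $P(y',\cdot)$ are then within $C|y-y'|/\sqrt h$ of $0$ and $I$. The claim follows by Gaussian integration.

(b) We use a discrete version of Wang's coupling by change of measure [14]. Run two chains $X,X'$ from $y,y'$ with the same noise, and let $D_j=X_j'-X_j$. At each step $j\le i_0-2$, add $-D_j/(i_0-j)$ to the increment of $X'$. Then
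$$\mathbb E|D_{j+1}|^2\le\Big(1-\frac1{i_0-j}\Big)^2(1+Ch)\,\mathbb E|D_j|^2,$$
so $\|D_j\|_2\le C|y-y'|(i_0-j)/i_0$ for $j\le i_0-1$.

By ellipticity, the added term is a predictable shift of the Gaussian noise. The relative entropy of $X'$ with respect to the Euler scheme from $y'$ is thus at most
$$C\sum_j\frac{\mathbb E|D_j|^2}{h(i_0-j)^2}\le\frac{C|y-y'|^2}{\delta}.$$
By (a), the last step contributes at most $C\,\mathbb E|D_{i_0-1}|/\sqrt h\le C|y-y'|/\sqrt\delta$ in total variation. Pinsker's inequality gives (b).

(c) Let $Z(z)=(h\,cc^T(z))^{-1/2}(y-z-hb(z))$. Then $\mathsf p(z,y)e^{|Z|^2/4}\le Ch^{-d/2}e^{-|y-z|^2/(Ch)}$. This yields
$$\int e^{|Z|^2/4}Q_n(y,dz)\le C\Lambda_n(y),$$
directly for $n=1$, and by the upper bound on $\mathsf p_{n-1}$ for $n\ge2$. By Jensen's inequality, $\int e^{|Z|^2/(4\zeta_n(y)^2)}Q_n(y,dz)\le C$.

The ratio $L(z)=\mathsf p(z,y')/\mathsf p(z,y)$ satisfies $|\log L|\le C\theta(1+|Z|/\zeta_n(y))$. Hence $\|L-1\|_{L^2(Q_n(y,\cdot))}\le C\theta$. The mean of $L$ under $Q_n(y,\cdot)$ is $\mathsf p_n(y')/\mathsf p_n(y)$, and $L$ divided by its mean is $dQ_n(y',\cdot)/dQ_n(y,\cdot)$. Both claims follow for small $c_0$. □

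**Proposition 4.1.** *There is a mesh such that every cell with $\eta_n<1$ has diameter at most $\sqrt h\,\eta_n$, and*
$$\|\eta^*\|_s\le C\sqrt M\,\varepsilon\qquad\text{for all }1\le s<d+\nu .$$

*Proof.* On each cell, take the supremum of $|y-y'|/\sqrt h$ and of the three numbers in Definition 3.1. Let $\eta_n$ be this supremum truncated at $1$.

*First step: a pointwise bound.* Fix $y$ and put $\rho=C_2\sqrt{t_n}N_n^{-1/d}\Lambda_n(y)^{1/(d+\nu)}$, with $C_2$ large. We claim that
$$\eta_n(y)\le C\rho\,\zeta_n(y)/\sqrt h .\tag{4.2}$$
Since $\eta_n\le1$, we may suppose that $4\rho\zeta_n(y)\le c_0\sqrt h$. By Lemma 4.1(c), we have $\mathsf p_n\ge\mathsf p_n(y)/2$ and $\zeta_n\le2\zeta_n(y)$ on $B(y,4\rho)$.

By (4.1), Lemma 2.1 applies uniformly to $(X_n-x)/\sqrt{t_n}$. If a point of $B(y,3\rho)$ were at distance at least $\rho$ from $\Gamma_n$, we would get
$$\rho^{\nu+d}\,\mathsf p_n(y)\le Ct_n^{\nu/2}N_n^{-1-\nu/d}.$$
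This is false for large $C_2$.

The centre of the cell of $y$ is therefore within $\rho$ of $y$, and no point of the closed cell is at distance exactly $\rho$ from that centre. By convexity the diameter is at most $2\rho$. Lemma 4.1 now gives (4.2).

Fix $s<s'<d+\nu$. From (4.2) we obtain
$$\eta_n(y)\le C\sqrt M\,\varepsilon\,t_n^{1/4}\Lambda_n(y)^{1/s'}.\tag{4.3}$$

*Second step: a maximal inequality.* Consider the dates with $t<t_n\le2t$. For $R\ge1$ let
$$\mathsf q_n(y)=\int_{B(x,(R+1)\sqrt t)}\mathsf p_n(z,y)\,dz .$$
By the Chapman–Kolmogorov equation, $\mathsf q_n(X_n)/\mathsf p_n(X_n)$ is a reverse martingale. Its mean is at most $CR^dt^{d/2}$. By (4.1), $\mathsf q_n\ge1/C$ on $B(x,R\sqrt t)$. For $u\ge1$, Doob's inequality gives
$$\mathbb P\Big(\max_{t<t_n\le2t}\Lambda_n(X_n)>u\Big)\le\frac{CR^d}{u}+\mathbb P\Big(\max_{t_n\le2t}|X_n-x|\ge R\sqrt t\Big).$$
The last term is at most $Ce^{-R^2/C}$, because the coefficients are bounded.

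Taking $R$ to be a small power of $u$, we see that $\max_{t<t_n\le2t}\Lambda_n(X_n)^{1/s'}$ is bounded in $L^s$, uniformly in $t$. We conclude by summing (4.3) over the blocks $t=2^{-i}T$, $i\ge1$. □

### 4.2 Convergence of the scheme

**Theorem 4.1.** *Assume (H) and take $L^\nu$-optimal grids. Let $k\le\ell$, $1\le p\le2$ and $2p<d+\nu$.*

*(i) For all Borel payoffs with $0\le\phi_n\le K$,*
$$\Big\|\max_n|\bar V_n^{(k)}-\hat V_n^{(k)}|\Big\|_p\le CKM\varepsilon^2 .$$

*(ii) Suppose also that $|\phi_n(y)-\phi_n(y')|\le\omega(|y-y'|)$, with $\omega$ concave and nondecreasing. Then*
$$\Big\|\max_n|V_n^{(k)}-\hat V_n^{(k)}|\Big\|_p\le C\big(\omega(\varepsilon)+KM\varepsilon^2\big).$$
*The same bound holds for the loss $V_0^{(k)}-\mathbb E\sum_i\phi_{\hat\tau_i}(X_{\hat\tau_i})$ of the tree strategy.*

*Proof.* We may assume $p>1$. Choose $2p<s<d+\nu$. Part (i) follows from Theorem 3.1, Proposition 4.1 and Doob's inequality.

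For (ii), two Euler schemes driven by the same noise satisfy $\mathbb E\max_j|X_j^y-X_j^{y'}|\le C|y-y'|$. Use the same stopping times for both and apply Jensen's inequality. This shows that $v_j^{(m)}$ and the obstacle $o_j^{(m)}=\phi_j+P^{i_0}v_{j+i_0}^{(m-1)}$ have modulus $C\omega$.

On every visited cell, the oscillations of $\phi_j$, $v_j^{(m)}$ and $o_j^{(m)}$ are therefore at most
$$\mathcal O=C\omega(\sqrt h\,\eta^*)+\ell K1_{\eta^*=1}.$$
Since $\omega(u)\le(1+u/\varepsilon)\omega(\varepsilon)$ and $1_{\eta^*=1}\le(\eta^*)^2$, Proposition 4.1 gives $\|\mathcal O\|_p\le C(\omega(\varepsilon)+KM\varepsilon^2)$.

A quantized strategy is admissible in the exact problem. Hence $\bar V_n^{(k)}\le\mathbb E[V_n^{(k)}+k\mathcal O\,|\,\mathcal G_n]$.

Conversely, with $m$ rights left, exercise at the first active date $j$ at which the current cell meets $\{v_j^{(m)}=o_j^{(m)}\}$. This is a quantized strategy. While it waits, $v_j^{(m)}(X_j)=Pv_{j+1}^{(m)}(X_j)$, so nothing is lost. When it exercises, $v_j^{(m)}(X_j)\le o_j^{(m)}(X_j)+2\mathcal O$ and $\phi_j(X_j)\le\phi_j(\hat X_j)+\mathcal O$. Telescoping gives
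$$\bar V_n^{(k)}\ge\mathbb E[V_n^{(k)}-3k\mathcal O\,|\,\mathcal G_n].$$

Finally, $|V_n^{(k)}-\mathbb E[V_n^{(k)}|\mathcal G_n]|\le\mathcal O$. Doob's inequality and (i) prove the estimate. The last assertion follows from (3.4) at $n=0$. □

### 4.3 Digital swing options

Constant coefficients describe log-prices in the Black–Scholes model. The next result covers digital puts on one asset, on a basket with positive weights, and on the best or worst of several assets.

**Corollary 4.1.** *Let $b,c$ be constant, with $cc^T$ invertible, and take $L^\nu$-optimal grids. Let $D$ be closed, with $D-\mathbb R_+^d\subset D$ and $x\notin\partial D$. For $\phi=1_D$, $\phi_n=e^{-rt_n}\phi$ and $M\ge2$, the continuous-time value (1.1) satisfies*
$$|\hat V_0^{(k)}-v^{(k)}(x)|\le C\Big(M\varepsilon^2+\sqrt{\tfrac{\log M}{M}}\Big).$$
*Here $C$ also depends on $r$ and $\operatorname{dist}(x,\partial D)$.*

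*Proof.* Exercising at the first permitted visit to $D$ makes every exercise as early as possible. This rule is thus optimal path by path, both for $\mathsf X$ and for $\hat X$.

Let $\rho=C\sqrt{h\log M}$ and $\mathbf 1=(1,\dots,1)$. By Proposition 4.1 and Gaussian tail bounds, outside an event of probability $C(M\varepsilon^2+h)$ we have $|\hat X_n-\mathsf X_t|\le\rho$ for all $n$ and $t\in[t_{n-1},t_n]$. In that case
$$\mathsf X_t+\rho\mathbf 1\in D\ \Longrightarrow\ \hat X_n\in D\ \Longrightarrow\ \mathsf X_{t_n}-\rho\mathbf 1\in D .$$
Rounding exercise times up to the grid preserves the refraction constraint. Hence $\bar V_0^{(k)}$ lies between $v^{(k)}(x+\rho\mathbf 1)$ and $v^{(k)}(x-\rho\mathbf 1)$, up to $C(M\varepsilon^2+h)$.

Couple the processes started from $x$ and $x'$ by reflection [10]. Their meeting time $\sigma$ is a one-dimensional Brownian hitting time, so $\mathbb E[\sigma\wedge\delta]\le C|x-x'|$. Fix a ball around $x$ that does not meet $\partial D$. By Markov's and Doob's inequalities, the processes meet before time $\delta$ and before leaving this ball, except with probability $C|x-x'|$. When they do, their exercise times coincide. Thus $|v^{(k)}(x')-v^{(k)}(x)|\le C|x-x'|$, and Theorem 4.1(i) completes the proof. □

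## 5 Sharpness and comparison with earlier bounds

### 5.1 Lower bounds

Take $T=1$, $b=0$, $c=I$, $x=0$ and one right. Use quadratic optimal grids of a common size $\bar N$, so that $\varepsilon=\bar N^{-1/d}$. Let $\Phi$ be the standard normal distribution function.

**Proposition 5.1.** *(i) For $0<\alpha\le1$, take $\phi_M=(1\wedge\operatorname{dist}(\cdot,\Gamma_M))^\alpha$ and $\phi_n=0$ for $n<M$. Then $V_0-\hat V_0\ge\varepsilon^\alpha/C$.*

*(ii) Take $\phi_n(y)=\Phi(y_1/\sqrt{2-t_n})$. If $M$ is large enough and $M\varepsilon^2$ is small enough, then $\hat V_0-V_0\ge M\varepsilon^2/C$.*

*Proof.* (i) We have $\hat V_0=0$, while $\mathbb P(\operatorname{dist}(X_M,\Gamma_M)<a\varepsilon)\le Ca^d$. Take $a$ small.

(ii) The process $\phi_n(X_n)$ is a martingale, so $V_0=1/2$. For $n\ge m=\lceil M/2\rceil$, let
$$\psi_n(y)=\Phi\Big(\frac{y_1}{t_n\sqrt{3-1/t_n}}\Big).$$
By time inversion of Brownian motion, $\psi_n(X_n)$ is a reverse martingale. Write $\bar\phi_n=\Pi_n\phi_n(Y_n)$ and $\bar\psi_n=\Pi_n\psi_n(Y_n)$.

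With one right, $\hat V_0$ is the optimal stopping value for $Y$. Stop at $m$ with probability $\bar\psi_m$, and otherwise at $M$. Stationarity and Taylor's formula give $\mathbb E|\phi_n(Y_n)-\bar\phi_n|\le C\varepsilon^2$. Therefore
$$\hat V_0-V_0\ge\mathcal D-C\varepsilon^2,\qquad \mathcal D=\mathbb E[\bar\psi_m(\bar\phi_m-\bar\phi_M)].$$

For $n>m$, evaluate along $Y$ the functions
$$\alpha_n=\mathbb E[\psi_{n-1}^\circ(X_{n-1})|\hat X_{n-1},\hat X_n],\qquad \beta_n=\mathbb E[\phi_n^\circ(X_n)|\hat X_{n-1},\hat X_n].$$
They are martingale and reverse martingale increments respectively. They satisfy
$$\mathbb E[\beta_n|Y_{n-1}]=\mathbb E[\bar\phi_{n-1}-\bar\phi_n|Y_{n-1}],\qquad \mathbb E[\alpha_n|Y_n]=\mathbb E[\bar\psi_n-\bar\psi_{n-1}|Y_n].$$
Telescoping first $\bar\phi$ and then $\bar\psi$ yields
$$\mathcal D=\sum_{n>m}\Big(\mathbb E[(\psi_n^\circ\phi_n^\circ)(X_n)]-\mathbb E[\psi_{n-1}^\circ(X_{n-1})\phi_n^\circ(X_n)]\Big)-\sum_{m<j<n}\mathbb E[\alpha_j\beta_n].\tag{5.1}$$
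Here the bracket equals $\mathbb E[\bar\psi_{n-1}\beta_n]$.

Put $\kappa=\sqrt M\varepsilon$. By Section 2, $\phi_n^\circ(X_n)$ and $\psi_n^\circ(X_n)$ have $L^{5/2}$ norm at most $C\varepsilon$. Also $\|\eta^*\|_{10}\le\|\eta^*\|_{5/2}^{1/4}\le C\kappa^{1/4}$. Use Lemma 3.1 and (3.2) on cells of mesh below $1$, and Jensen's inequality on the others:
$$\|\beta_n\|_2+\|(P\phi_n^\circ)^\circ(X_{n-1})\|_2\le2\|\eta^*\phi_n^\circ(X_n)\|_2\le C\varepsilon\kappa^{1/4}.$$
Since $\mathbb E[\alpha_j\beta_n]=0$ for $j>n$, the double sum in (5.1) is at most $2(\sum\|\alpha_j\|_2^2)^{1/2}(\sum\|\beta_n\|_2^2)^{1/2}$ in absolute value. The last two terms of (5.1) thus contribute $O(M\varepsilon^2\kappa^{1/4})$.

For the first term, let $X'$ be a conditionally independent copy of $X=X_n$ given its cell. Then
$$2\,\mathbb E[(\psi_n^\circ\phi_n^\circ)(X)]=\mathbb E[(\psi_n(X)-\psi_n(X'))(\phi_n(X)-\phi_n(X'))],$$
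and the integrand is nonnegative.

Choose $R$ so that $\mathbb P(|X|>R)+\mathbb P(|X-\hat X|>R\varepsilon)\le1/10$. Cells of mass below $1/(10\bar N)$ have total mass at most $1/10$. In the other cells the conditional density is at most $C\bar N$. There, given $X$, the event $\{|X'_1-X_1|<a\varepsilon,\ |X'-\hat X|\le R\varepsilon\}$ has probability at most $CaR^{d-1}$, which is below $1/10$ for small $a$. (The subscript $1$ denotes the first coordinate.)

So, with probability at least $1/2$, both points lie in $B(0,R)$ and $|X_1-X_1'|\ge a\varepsilon$. The first term is therefore at least $\varepsilon^2/C$ at each date, which proves (ii). □

### 5.2 The degenerate case

Without (H), the orthogonality argument of [12] extends as follows.

**Proposition 5.2.** *Let $b,c$ and $\phi\ge0$ be Lipschitz, and let $\phi_n=e^{-rt_n}\phi$. For arbitrary grids and $s\ge2$,*
$$\|V_n^{(k)}-\hat V_n^{(k)}\|_s\le CM^{(k-1)/s}\Big(\sum_{j\ge n}\|X_j-\hat X_j\|_s^2\Big)^{1/2}.$$

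*Proof.* Write $\Delta_j=\|X_j-\hat X_j\|_s$ and $E_j^k=\|V_j^{(k)}-\hat V_j^{(k)}\|_s$. As in Theorem 4.1, the exact obstacles and continuation values are uniformly Lipschitz. The error on the obstacle has norm at most $a_j=C\Delta_j+E_{j+i_0}^{k-1}$.

For any conditional expectation $\mathcal E$, one has $\|Z\|_s^2\le\|\mathcal EZ\|_s^2+(s-1)\|Z-\mathcal EZ\|_s^2$ [13]. The error on the continuation value thus has squared norm at most $(E_{j+1}^k)^2+C\Delta_j^2$. Hence
$$(E_j^k)^s\le a_j^s+\big((E_{j+1}^k)^2+C\Delta_j^2\big)^{s/2}.$$
Backward induction and Minkowski's inequality give $(E_n^k)^2\le(\sum_{j\ge n}a_j^s)^{2/s}+C\sum_{j\ge n}\Delta_j^2$. Induction on $k$ completes the proof. □

For $L^s$-optimal grids this is of order $M^{1/2+(k-1)/s}\varepsilon$. It improves on $M\varepsilon$ when $s>2(k-1)$.

### 5.3 Size of the grids

For a bounded Lipschitz payoff under (H), consider a quantization error of order $M^{-1/2}$. The bound (1.2) requires $M^{3d/2}$ points per date. The bound $\sqrt M\varepsilon$, known for one right, requires $M^d$. Theorem 4.1 requires $M^{3d/4}$, for any fixed number of rights. By Corollary 4.1, the same grids price the digital options of Section 4.3 with error $O(\sqrt{\log M/M})$.
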